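# A Short Proof of the Compact Formulation for Network Dynamic Pricing with Linear Independent Demand

Claude

*Autonomous unpublished manuscript*

Ke, Zhang, and Zheng (2019) study the affine approximate linear program (ALP) for dynamic pricing in network revenue management. They show that it is equivalent to a compact second order cone program (SOCP) when demand is linear and independent, capacities are positive integers, and a sale uses at most one unit of each resource. Their proof dualizes an exponentially large nonlinear program and then applies total unimodularity and Dantzig-Wolfe reformulation. We give an elementary proof under the same assumptions. Taking moments turns a solution of the dual ALP into a solution of the SOCP, and rounding with one uniform random number leads back. This argument needs neither duality nor polyhedral theory. Standard conic duality, applied only to the compact program, then gives the result for the primal ALP. The same rounding reduces the dual ALP under arbitrary independent demand.

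*Key words*: network revenue management, dynamic pricing, approximate linear programs, second order cone programs, randomized rounding

## 1. Introduction

In network revenue management, a firm sells several products that draw on common resources. The dynamic program for this problem tracks every inventory level and is too large to solve. Adelman (2007) replaces its value function by an affine function, whose coefficients are chosen by an approximate linear program (ALP). The slopes serve as time-dependent bid prices. The ALP has few variables, but it has one constraint for each state and action.

Ke et al. (2019) apply this approach to a discrete-time version of the pricing problem of Gallego and van Ryzin (1997). Prices are continuous, so the ALP is semi-infinite. Their main result is that, under linear independent demand, the ALP is equivalent to a second order cone program (SOCP) whose size is linear in each of the numbers of resources, products, and periods. Their proof has four stages:

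1. Optimize out the prices, which leaves exponentially many quadratic constraints.
2. Compute the Lagrangian dual of that program and verify strong duality.
3. Aggregate the dual variables.
4. Show that the aggregation is exact, by total unimodularity and Dantzig-Wolfe reformulation.

A duality result for semi-infinite programs links this chain to the dual ALP.

This paper replaces the chain by two explicit maps between the dual ALP and the SOCP. A solution of the dual ALP is a random inventory and demand rate for each period. We read all four families of SOCP variables as moments of these quantities, so that the cone constraint becomes the Cauchy-Schwarz inequality. Conversely, one uniform random number turns an SOCP solution into random inventories and demand rates with at least the same revenue. We keep the assumptions of Ke et al. (2019), stated in Section 2, and use none of their results. To include the primal ALP, we cite one outside result, the finite-dimensional conic duality theorem.

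The other proofs closest to ours concern capacity control, where prices are fixed. Tong and Topaloglu (2014) reduce the affine ALP using the structure of minimum-cost network flows. Vossen and Zhang (2015) reprove and extend that reduction through Dantzig-Wolfe reformulation, the method that Ke et al. (2019) adapt. Laumer and Barz (2023) study reductions for non-separable approximations. Brown and Zhang (2023) bound the gap between ALPs and Lagrangian relaxations in terms of integrality gaps. Our argument uses no flows, extreme points, or integrality theorems, and it includes affine capacity control with independent demand as a special case.

The ingredients are known. Rounding all coordinates against a common random threshold is an established way to prove integrality of polyhedra (Bertsimas et al. 1999). Probabilistic readings of reduced programs appear in Vossen and Zhang (2015) and in Ke et al. (2019). The latter explain their SOCP, after proving the equivalence, in terms of expected inventory, availability, and conditional demand. They also use the Cauchy-Schwarz inequality in their Appendix D to compare two intermediate programs. The cone constraint is a perspective constraint in the sense of Ceria and Soares (1999) and Günlük and Linderoth (2010). Our contribution is to turn these ideas into a direct and complete proof.

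Section 2 states the programs and the theorem. Section 3 proves the equivalence for the dual ALP, and Section 4 extends it to the primal ALP. Section 5, which is not needed for the theorem, treats other independent demand models. Section 6 concludes. The Appendix checks the hypotheses of conic duality.

## 2. Problem Formulation

Section 2.1 gives the model and the ALPs. Section 2.2 gives the compact programs and the main theorem. Our $(\mathbf P)$, $(\mathbf D)$, $(\mathbf{D2})$, and $(\mathbf{P2})$ are the programs $(\mathbf P)^A$, $(\mathbf D)^A_L$, $(\mathbf{D2})^{A,R}$, and $(\mathbf{P2})^{A,R}$ of Ke et al. (2019), under linear independent demand.

### 2.1 The Approximate Linear Programs

There are resources $i=1,\dots,m$, products $j=1,\dots,n$, and periods $t=1,\dots,T$. The capacities $\mathbf c=(c_1,\dots,c_m)$ are positive integers. A sale of product $j$ consumes the column $A^j$ of a matrix $A=(a_{ij})\in\{0,1\}^{m\times n}$. The state spaces are $\mathcal X_1=\{\mathbf c\}$ and $\mathcal X_t=\{\mathbf x\in\mathbb Z^m:0\le \mathbf x\le \mathbf c\}$ for $t>1$. Let $w_j(\mathbf x)=\mathbf 1\{\mathbf x\ge A^j\}$ indicate that product $j$ is available. In every state, $a_{ij}w_j(\mathbf x)\le x_i$.

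At a price $r\in[0,\alpha_{t,j}/\beta_{t,j}]$, product $j$ sells in period $t$ with probability $\lambda_j=\alpha_{t,j}-\beta_{t,j}r$, where $\alpha_{t,j},\beta_{t,j}>0$ and $\sum_j\alpha_{t,j}\le1$. An unavailable product must carry the null price $\alpha_{t,j}/\beta_{t,j}$. Prices and demand rates determine each other, so we describe an action by its vector $\lambda$ of demand rates. The feasible state-action pairs and the one-period revenue are

$$
\mathcal S_t=\{(\mathbf x,\lambda):\mathbf x\in\mathcal X_t,\ 0\le\lambda_j\le\alpha_{t,j}w_j(\mathbf x)\ \ \forall j\},
\qquad
f_t(\lambda)=\sum_j\frac{\alpha_{t,j}\lambda_j-\lambda_j^2}{\beta_{t,j}}. \tag{1}
$$

Approximate the value function by $\theta_t+\mathbf V_t\cdot\mathbf x$, with $\theta_{T+1}=0$ and $\mathbf V_{T+1}=0$. The resulting ALP is

$$
\begin{aligned}
(\mathbf P)\qquad \inf_{\theta,\mathbf V}\quad&\theta_1+\mathbf V_1\cdot\mathbf c\\
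\text{s.t.}\quad&\theta_t+\mathbf V_t\cdot\mathbf x\ \ge\ f_t(\lambda)+\theta_{t+1}+\mathbf V_{t+1}\cdot(\mathbf x-A\lambda),&&\forall t,\ (\mathbf x,\lambda)\in\mathcal S_t. &&(2)
\end{aligned}
$$

The dual variables for period $t$ are nonnegative weights on $\mathcal S_t$ that sum to one. As usual in semi-infinite programming, only finitely many are nonzero. They therefore form the distribution of a finitely valued random pair $(\mathbf X_t,\Lambda_t)\in\mathcal S_t$. The dual ALP optimizes over such pairs:

$$
\begin{aligned}
(\mathbf D)\qquad \sup\quad&\sum_t\mathbb E f_t(\Lambda_t)\\
\text{s.t.}\quad&\mathbb E\mathbf X_1=\mathbf c,\qquad \mathbb E\mathbf X_{t+1}=\mathbb E\mathbf X_t-A\,\mathbb E\Lambda_t,&&\forall t<T. &&(3)
\end{aligned}
$$

### 2.2 The Compact Formulation

The compact program is

$$
\begin{aligned}
(\mathbf{D2})\qquad \max_{\delta,\mathbf s,\mathbf y,\mathbf z}\quad&\sum_{t,j}\frac{\alpha_{t,j}\delta_{t,j}-s_{t,j}}{\beta_{t,j}}\\
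\text{s.t.}\quad&\delta_{t,j}^2\le s_{t,j}z_{t,j},&&\forall t,j, &&(4)\\
&\mathbf y_1=\mathbf c,\qquad\mathbf y_{t+1}=\mathbf y_t-A\delta_t,&&\forall t<T, &&(5)\\
&a_{ij}z_{t,j}\le y_{t,i},&&\forall t,i,j, &&(6)\\
&0\le \mathbf z\le1,\qquad\delta,\mathbf s,\mathbf y\ge0.&& &&(7)
\end{aligned}
$$

Given (7), constraint (4) says that $\|(2\delta_{t,j},\,s_{t,j}-z_{t,j})\|\le s_{t,j}+z_{t,j}$, so $(\mathbf{D2})$ is an SOCP. Its conic dual, derived in the Appendix, is

$$
\begin{aligned}
(\mathbf{P2})\qquad \min_{\psi,\mathbf V,\ \omega\ge0,\ \zeta\ge0}\quad&\mathbf V_1\cdot\mathbf c+\sum_{t,j}\zeta_{t,j}\\
\text{s.t.}\quad&2\psi_{2,t,j}+\mathbf V_{t+1}\cdot A^j\ge\alpha_{t,j}/\beta_{t,j},&&\forall t,j, &&(8)\\
&\psi_{1,t,j}-\psi_{3,t,j}\le1/\beta_{t,j},&&\forall t,j, &&(9)\\
&\psi_{1,t,j}+\psi_{3,t,j}\le\zeta_{t,j}+\textstyle\sum_i a_{ij}\omega_{t,i,j},&&\forall t,j, &&(10)\\
&\textstyle\sum_j\omega_{t,i,j}\le V_{t,i}-V_{t+1,i},&&\forall t,i, &&(11)\\
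&\|(\psi_{2,t,j},\psi_{3,t,j})\|\le\psi_{1,t,j},&&\forall t,j. &&(12)
\end{aligned}
$$

The following theorem is the main result of Ke et al. (2019, Section 5).

**THEOREM 1.** *Under the assumptions of Section 2.1, the programs $(\mathbf P)$, $(\mathbf D)$, $(\mathbf{D2})$, and $(\mathbf{P2})$ have the same optimal value, and each attains it.*

The proof also converts optimal solutions of the compact programs into optimal solutions of the ALPs by explicit formulas.

## 3. Rounding and Equivalence

Section 3.1 shows how to round a fractional inventory vector. Section 3.2 uses this rounding to prove that $(\mathbf D)$ and $(\mathbf{D2})$ are equivalent.

### 3.1 Rounding with a Common Threshold

Throughout, $U$ is a single random variable, uniform on $[0,1)$.

**LEMMA 1.** *Suppose that $\delta,\mathbf y,\mathbf z\ge0$ satisfy (5) and (6). Let*

$$X_{t,i}=\lceil y_{t,i}-U\rceil. \tag{13}$$

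*Then $\mathbf X_t\in\mathcal X_t$, $\mathbb E\mathbf X_t=\mathbf y_t$, and $w_j(\mathbf X_t)=1$ whenever $U<z_{t,j}$.*

*Proof.* Formula (13) rounds $y_{t,i}$ up when $U$ is below its fractional part, and down otherwise. Hence $\mathbb EX_{t,i}=y_{t,i}$. By (5), $\mathbf y_1=\mathbf c$ and $0\le\mathbf y_t\le\mathbf c$. Since $\mathbf c$ is integral, $\mathbf X_t\in\mathcal X_t$. If $U<z_{t,j}$ and $a_{ij}=1$, then $y_{t,i}-U>0$ by (6), so $X_{t,i}\ge1$. ■

### 3.2 Equivalence of the Dual Programs

**PROPOSITION 1.** *The programs $(\mathbf D)$ and $(\mathbf{D2})$ have the same optimal value. More precisely:*

*(i) Each feasible solution of $(\mathbf D)$ gives a feasible solution of $(\mathbf{D2})$ with the same objective value.*

*(ii) Each feasible solution of $(\mathbf{D2})$ gives a feasible solution of $(\mathbf D)$ with at least the same objective value.*

*Proof.* (i) Take the moments

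$$
\mathbf y_t=\mathbb E\mathbf X_t,\qquad z_{t,j}=\mathbb Ew_j(\mathbf X_t),\qquad\delta_{t,j}=\mathbb E\Lambda_{t,j},\qquad s_{t,j}=\mathbb E\Lambda_{t,j}^2. \tag{14}
$$

Since $\Lambda_{t,j}=\Lambda_{t,j}w_j(\mathbf X_t)$ and $w_j^2=w_j$, constraint (4) is the Cauchy-Schwarz inequality. Constraint (5) is (3), constraint (6) is the expectation of $a_{ij}w_j(\mathbf X_t)\le X_{t,i}$, and (7) is clear. The objective values agree by (1).

(ii) We may assume that $\delta_{t,j}\le\alpha_{t,j}z_{t,j}$ for all $t,j$. Indeed, wherever this fails, (4) gives $z_{t,j}>0$ and $s_{t,j}\ge\delta_{t,j}^2/z_{t,j}>\alpha_{t,j}\delta_{t,j}$, so that term of the objective is negative. Reset $\delta_{t,j}=s_{t,j}=0$ and recompute $\mathbf y$ from (5). The objective rises, and the solution stays feasible because $\mathbf y$ does not decrease.

Now define $\mathbf X_t$ by (13), and let

$$
\Lambda_{t,j}=\begin{cases}\delta_{t,j}/z_{t,j},&\text{if }U<z_{t,j},\\0,&\text{otherwise.}\end{cases} \tag{15}
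$$

By Lemma 1, $(\mathbf X_t,\Lambda_t)\in\mathcal S_t$ and $\mathbb E\mathbf X_t=\mathbf y_t$. By (4), which forces $\delta_{t,j}=0$ when $z_{t,j}=0$, we have $\mathbb E\Lambda_{t,j}=\delta_{t,j}$ and $\mathbb E\Lambda_{t,j}^2\le s_{t,j}$. Thus (3) follows from (5), and by (1) the objective value does not decrease. ■

The proof is short because (3) connects the periods only through means. The vectors $\mathbf X_t$ need not follow the trajectory of any policy, so each period can be rounded on its own. As $U$ increases, each coordinate of $(\mathbf X_t,\Lambda_t)$ changes at most once. The construction therefore uses at most $m+n+1$ state-action pairs per period.

Proposition 3 of Ke et al. (2019) compares $(\mathbf{D2})$ with an intermediate program $(\mathbf{D1})$. We do not need that program, but the comparison follows at once. The program $(\mathbf{D1})$ maximizes the objective of $(\mathbf{D2})$ over $\delta,\mathbf s\ge0$ and the distributions of random states $\mathbf X_t\in\mathcal X_t$. Its constraints are (4) and (5), with $\mathbb Ew_j(\mathbf X_t)$ in place of $z_{t,j}$ and $\mathbb E\mathbf X_t$ in place of $\mathbf y_t$. These expectations satisfy (6) and (7), so they give a solution of $(\mathbf{D2})$. Conversely, Lemma 1 turns a solution of $(\mathbf{D2})$ into states with $\mathbb E\mathbf X_t=\mathbf y_t$ and $\mathbb Ew_j(\mathbf X_t)\ge z_{t,j}$. Hence the two programs admit exactly the same pairs $(\delta,\mathbf s)$.

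## 4. Bid Prices and Strong Duality

This section completes the proof of Theorem 1. We first check that the bid prices from $(\mathbf{P2})$ are feasible for the primal ALP.

**PROPOSITION 2.** *Let $(\psi,\mathbf V,\omega,\zeta)$ be feasible for $(\mathbf{P2})$, and let $\theta_t=\sum_{\tau\ge t}\sum_j\zeta_{\tau,j}$. Then $(\theta,\mathbf V)$ is feasible for $(\mathbf P)$ and has the same objective value.*

*Proof.* The objective values are equal by definition. Fix $t$, a pair $(\mathbf x,\lambda)\in\mathcal S_t$, and a product $j$. Write $w=w_j(\mathbf x)$ and omit the subscripts $t,j$ on $\alpha,\beta,\psi$. Then

$$
\frac{\alpha\lambda_j-\lambda_j^2}{\beta}-\lambda_j\mathbf V_{t+1}\cdot A^j
\ \le\ 2\psi_2\lambda_j-(\psi_1-\psi_3)\lambda_j^2
\ \le\ (\psi_1+\psi_3)w
\ \le\ \zeta_{t,j}+\sum_i\omega_{t,i,j}x_i.
$$

The first inequality uses (8) and (9). For the second, (12) says that the quadratic form $(\psi_1-\psi_3)\lambda_j^2-2\psi_2\lambda_jw+(\psi_1+\psi_3)w^2$ is nonnegative, and we have $\lambda_jw=\lambda_j$ and $w^2=w$. The third uses (10) and $a_{ij}w\le x_i$. Summing over $j$ and applying (11) gives

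$$
f_t(\lambda)-\mathbf V_{t+1}\cdot A\lambda\ \le\ \theta_t-\theta_{t+1}+(\mathbf V_t-\mathbf V_{t+1})\cdot\mathbf x,
$$

which is (2). ■

*Proof of Theorem 1.* Take feasible solutions of $(\mathbf P)$ and $(\mathbf D)$. Evaluate (2) at $(\mathbf X_t,\Lambda_t)$, take expectations, and sum over $t$. By (3), the sum telescopes to $\theta_1+\mathbf V_1\cdot\mathbf c\ge\sum_t\mathbb Ef_t(\Lambda_t)$. Together with Propositions 1 and 2, this shows that the optimal values satisfy

$$
\operatorname{val}(\mathbf{D2})=\operatorname{val}(\mathbf D)\le\operatorname{val}(\mathbf P)\le\operatorname{val}(\mathbf{P2}).
$$

The programs at the two ends are dual SOCPs, and both are strictly feasible (see the Appendix). Their values are therefore equal and attained. Propositions 1(ii) and 2 convert their optimal solutions into optimal solutions of $(\mathbf D)$ and $(\mathbf P)$. ■

Two facts that Ke et al. (2019) treat separately are by-products under linear independent demand. First, the semi-infinite pair $(\mathbf P)$-$(\mathbf D)$ has no duality gap. Second, $(\mathbf P)$ has an optimal solution that is nonnegative and non-increasing in $t$, by (11) and $\omega,\zeta\ge0$.

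## 5. Other Independent Demand Models

Lemma 1 does not involve the demand function. Section 5.1 uses this to reduce the dual ALP under any independent demand model, and Section 5.2 lists special cases. The claims in this section concern only the dual ALP.

### 5.1 A General Reduction

Let $G_{t,j}\subset\mathbb R_+\times\mathbb R$ be the set of pairs (demand rate, expected revenue) that the allowed prices of product $j$ produce in period $t$. We assume a null price, so $(0,0)\in G_{t,j}$. The assumptions on $A$ and $\mathbf c$ are unchanged.

The dual ALP, denoted $(\mathbf D)^G$, maximizes $\sum_{t,j}\mathbb E\Gamma_{t,j}$ subject to (3). Its variables are finitely valued random elements $\mathbf X_t\in\mathcal X_t$ and $(\Lambda_{t,j},\Gamma_{t,j})\in w_j(\mathbf X_t)\,G_{t,j}$. The reduced program is

$$
(\mathbf{D2})^G\qquad\sup\Big\{\sum_{t,j}g_{t,j}\ :\ (\delta_{t,j},g_{t,j})\in z_{t,j}\operatorname{conv}G_{t,j}\ \ \forall t,j,\quad(5),\ (6),\quad\mathbf y\ge0,\ \ 0\le\mathbf z\le1\Big\}.
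$$

**PROPOSITION 3.** *The programs $(\mathbf D)^G$ and $(\mathbf{D2})^G$ have the same supremum.*

*Proof.* Given a solution of $(\mathbf D)^G$, define $\mathbf y,\mathbf z,\delta$ by (14) and let $g_{t,j}=\mathbb E\Gamma_{t,j}$. The linear constraints hold as before. If $z_{t,j}=0$, then $(\delta_{t,j},g_{t,j})=0$. Otherwise this pair is $z_{t,j}$ times the conditional mean of $(\Lambda_{t,j},\Gamma_{t,j})$ given $w_j(\mathbf X_t)=1$, and that mean lies in $\operatorname{conv}G_{t,j}$.

Conversely, write $(\delta_{t,j},g_{t,j})$ as a finite sum $\sum_kq_k\gamma_k$ with $\gamma_k\in G_{t,j}$, $q_k\ge0$, and $\sum_kq_k=z_{t,j}$. Cut $[0,z_{t,j})$ into intervals of lengths $q_k$. Let $(\Lambda_{t,j},\Gamma_{t,j})$ equal $\gamma_k$ when $U$ is in the $k$-th interval, and $0$ when $U\ge z_{t,j}$. This pair has mean $(\delta_{t,j},g_{t,j})$, and Lemma 1 supplies the states. Both maps preserve the objective value. ■

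### 5.2 Special Cases

*Discrete prices.* If $G_{t,j}$ is finite, take the weights $q_k$ of the non-null prices as variables. We may lower $z_{t,j}$ to their sum, which gives the linear program in Section 6.2 of Ke et al. (2019). With a single non-null price, this is the capacity control reduction of Tong and Topaloglu (2014).

*Log-linear demand.* For demand $\alpha e^{-\beta r}$, the set $G$ is the graph of the concave function $(\lambda/\beta)\ln(\alpha/\lambda)$ on $[0,\alpha]$, with value $0$ at $0$. By Jensen's inequality, the largest admissible $g$ is $(\delta/\beta)\ln(\alpha z/\delta)$ for $0\le\delta\le\alpha z$. This is the objective in Appendix B of Ke et al. (2019).

*Piecewise linear demand.* Ke et al. (2019, Section 9) suggest an iterative procedure for this case and leave its convergence open. Proposition 3 gives an exact SOCP instead. Suppose that there are finitely many pieces. On piece $k$, demand is $\alpha_k-\beta_kr$ with $\beta_k>0$, and it ranges over $[l_k,u_k]\subset\mathbb R_+$. For each $t,j$, replace the convex hull constraint by

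$$
\delta=\sum_k\delta_k,\qquad g=\sum_k\frac{\alpha_k\delta_k-s_k}{\beta_k},\qquad\sum_kz_k\le z,
$$

$$
\delta_k^2\le s_kz_k,\qquad l_kz_k\le\delta_k\le u_kz_k,\qquad s_k,z_k\ge0,\qquad\forall k.
$$

To see that the value is unchanged, write a point of $z\operatorname{conv}G$ as a weighted sum of points of $G$. Assign each nonzero point to a piece that contains it. For piece $k$, let $z_k,\delta_k,s_k$ be the weighted sums of $1,\lambda,\lambda^2$. These satisfy the constraints above. Conversely, put weight $z_k$ on the demand rate $\delta_k/z_k$ for each piece with $z_k>0$, and put the remaining weight on the null price. This gives the same $\delta$ and at least the same $g$. The revenue function need not be concave.

## 6. Conclusion

Under linear independent demand, the compact SOCP records moments of a dual ALP solution, and a common random threshold rebuilds a solution from those moments. Duality is needed only to obtain bid prices, and then only for the compact program.

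The argument relies on two features of the model. A sale uses at most one unit of each resource, so a product is available exactly when all of its resources are in stock. Demand is independent, so the correlation that rounding creates among products does not affect expected sales or revenue. We make no claim about models with cross-price effects, where the second property fails.

## References

Adelman, D. 2007. Dynamic bid prices in revenue management. *Operations Research* **55**(4) 647–661.

Ben-Tal, A., A. Nemirovski. 2001. *Lectures on Modern Convex Optimization*. SIAM, Philadelphia, PA.

Bertsimas, D., C. Teo, R. Vohra. 1999. On dependent randomized rounding algorithms. *Operations Research Letters* **24**(3) 105–114.

Brown, D. B., J. Zhang. 2023. On the strength of relaxations of weakly coupled stochastic dynamic programs. *Operations Research* **71**(6) 2374–2389.

Ceria, S., J. Soares. 1999. Convex programming for disjunctive convex optimization. *Mathematical Programming* **86**(3) 595–614.

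Gallego, G., G. J. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* **45**(1) 24–41.

Günlük, O., J. Linderoth. 2010. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming* **124** 183–205.

Ke, J., D. Zhang, H. Zheng. 2019. An approximate dynamic programming approach to dynamic pricing for network revenue management. *Production and Operations Management* **28**(11) 2719–2737.

Laumer, S., C. Barz. 2023. Reductions of non-separable approximate linear programs for network revenue management. *European Journal of Operational Research* **309**(1) 252–270.

Tong, C., H. Topaloglu. 2014. On the approximate linear programming approach for network revenue management problems. *INFORMS Journal on Computing* **26**(1) 121–134.

Vossen, T. W. M., D. Zhang. 2015. Reductions of approximate linear programs for network revenue management. *Operations Research* **63**(6) 1352–1371.

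## Appendix. SOCP Duality

An SOCP is *strictly feasible* if some point satisfies its equations and satisfies all of its linear and conic inequalities strictly. We use the conic duality theorem in the following form (Ben-Tal and Nemirovski 2001, Section 2.4): *if a finite-dimensional SOCP and its conic dual are both strictly feasible, then both have optimal solutions and their optimal values are equal.*

**The dual of $(\mathbf{D2})$.** Assign free multipliers $\mathbf V$ to (5), multipliers $\omega\ge0$ to (6), and multipliers $\zeta\ge0$ to $\mathbf z\le1$. Assign multipliers $\psi$ satisfying (12) to the cone constraints. With the subscripts $t,j$ omitted in the first sum, the Lagrangian is

$$
\begin{aligned}
&\sum_{t,j}\Big[\frac{\alpha\delta-s}{\beta}+\psi_1(s+z)-2\psi_2\delta-\psi_3(s-z)+\zeta(1-z)\Big]+\sum_{t,i,j}\omega_{t,i,j}(y_{t,i}-a_{ij}z_{t,j})\\
&\qquad+\mathbf V_1\cdot(\mathbf c-\mathbf y_1)+\sum_{t<T}\mathbf V_{t+1}\cdot(\mathbf y_t-A\delta_t-\mathbf y_{t+1}).
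\end{aligned}
$$

Its supremum over $\delta,\mathbf s,\mathbf z,\mathbf y\ge0$ is finite exactly when the coefficients of these variables are nonpositive. These conditions are (8), (9), (10), and (11), respectively. The supremum is then the constant term $\mathbf V_1\cdot\mathbf c+\sum_{t,j}\zeta_{t,j}$. Hence the dual is $(\mathbf{P2})$.

**Strict feasibility.** For $(\mathbf{D2})$, take $z_{t,j}=1/2$, $s_{t,j}=1$, and $\delta_{t,j}=1/(4nT)$, and define $\mathbf y$ by (5). Since $c_i\ge1$, we have $y_{t,i}\ge3/4$, and all inequalities are strict.

For $(\mathbf{P2})$, choose $M>\max_{t,j}2\alpha_{t,j}^2/\beta_{t,j}$ and take

$$
\psi_{2,t,j}=\frac{\alpha_{t,j}}{\beta_{t,j}},\qquad\psi_{1,t,j}-\psi_{3,t,j}=\frac1{2\beta_{t,j}},\qquad\psi_{1,t,j}+\psi_{3,t,j}=M,
$$

$$
\zeta_{t,j}=M+1,\qquad\omega_{t,i,j}=1,\qquad V_{t,i}=(n+1)(T+1-t).
$$

The linear inequalities are strict. So is (12), because $\psi_{1,t,j}>0$ and $\psi_{1,t,j}^2-\psi_{3,t,j}^2=M/(2\beta_{t,j})>\psi_{2,t,j}^2$. ■
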